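# An analysis of Gaussian mixture dynamic programming: counterexamples and a corrected contraction theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional dynamic programming with Gaussian mixtures alternates a Bellman update with a reduction to $K$ components. The main theorem of Antonetti, Donâncio & Forbes (2026) asserts that this composition is a contraction for the Mixture-Wasserstein distance. The theorem has no proof at full strength, simpler or otherwise, because **it is false for every $K\ge2$ and every discount factor**. We give a short disproof on a two-state problem, valid for any reduction that leaves $K$-component mixtures unchanged. We also show that the algorithm can have no fixed point and fail to converge from every initialization. We then give an elementary proof of a corrected theorem for all $K$, in which the weights are fixed and the components share a learned variance. It contains the case $K=1$, the only one in which the original statement holds.

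## 1 Introduction

Distributional reinforcement learning (DRL) estimates the law of the discounted return of a policy (Bellemare et al., 2017). Gaussian mixtures (GM) suit this task, since the Bellman update of a GM is again a GM whenever the rewards are. The number of components grows at each update, however, so an algorithm must also reduce it.

Antonetti, Donâncio & Forbes (2026), hereafter ADF, reduce a mixture by taking a nearest $K$-component mixture for the Mixture-Wasserstein distance $\mathrm{MW}_2$. Their Theorem 1 states that the resulting projected Bellman operator is a contraction, from which they deduce that their dynamic programming algorithm converges. The argument rests on their Theorem 6, according to which the projection is non-expansive.

Our aim was a simpler proof of their Theorem 1. As the statement is false, we instead determine what fails and what can be kept.

- For $K\ge2$, the projected operator need not even be Lipschitz. No other choice of projection onto the $K$-component mixtures avoids this (Theorem 1).
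- The convergence claim fails as well, so a change of metric cannot restore it (Theorem 2).
- Projecting onto a smaller family of $K$-component mixtures gives a $\gamma$-contraction under the original assumption on rewards (Theorem 3).
- The original algorithm still computes the correct expected returns, and it follows the unprojected iteration up to an error $O(K^{-1/2})$ (Theorem 4).

No result of ADF is used in the proofs, which are in Appendix A.

## 2 Distributional RL

Consider a Markov decision process (MDP) with finite state and action spaces $\mathcal X$ and $\mathcal A$, transition kernel $P$, reward laws $\rho(x,a)$ and discount factor $\gamma\in(0,1)$. Fix a policy $\pi$. A return function $\bar\eta$ assigns a distribution to each pair $(x,a)$. As in ADF, $\mathcal T^\pi\bar\eta(x,a)$ is the law of $R+\gamma Z$, where
$$X'\sim P(\cdot\mid x,a),\qquad A'\sim\pi(\cdot\mid X'),\qquad Z\sim\bar\eta(X',A'),$$
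and $R\sim\rho(x,a)$ is independent of these variables. When there is a single action, we omit it.

Finiteness ensures that finite mixtures remain finite. The contraction inequalities below need only that each pair $(x,a)$ has finitely many successors.

### 2.1 Representations of the random return

Let $\mathcal M_K$ be the set of mixtures $\eta=\sum_k p_k\mathcal N(\mu_k,\sigma_k^2)$ with at most $K$ components, and let $\mathcal M=\bigcup_K\mathcal M_K$. We write $g_m=\mathcal N(m,1)$. Zero variances are allowed, but no counterexample relies on them.

A *label* of $\eta$ is a random vector $\theta=(\mu,\sigma)\in\mathbb R\times[0,\infty)$ that equals $(\mu_k,\sigma_k)$ with probability $p_k$. Its law is determined by $\eta$, because finite GM are identifiable (Delon & Desolneux, 2020, Proposition 2). We call the values that it takes with positive probability the *sites* of $\eta$.

### 2.2 Probability metrics

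In terms of labels, the Mixture-Wasserstein metric is
$$\mathrm{MW}_2^2(\eta,\eta')=\min\mathbb E\,|\theta-\theta'|^2,\tag{1}$$
where the norm is Euclidean and the minimum is over couplings of a label of $\eta$ with a label of $\eta'$. This is Definition 2 of ADF. The metric dominates the usual 2-Wasserstein distance, so convergence in $\mathrm{MW}_2$ implies weak convergence. For return functions, $\overline{\mathrm{MW}}_2$ denotes the supremum of $\mathrm{MW}_2$ over $(x,a)$.

We use one classical fact. Among all couplings of two square-integrable real variables, the least mean squared difference is the squared $L^2(0,1)$ distance between their quantile functions (Villani, 2003, Section 2.2).

### 2.3 Analysis of GM dynamic programming

A map $\Pi:\mathcal M\to\mathcal M_K$ is a *retraction* if $\Pi\eta=\eta$ for all $\eta\in\mathcal M_K$. It is an *optimal projection* if $\Pi\eta$ always minimizes $\mathrm{MW}_2(\eta,\cdot)$ over $\mathcal M_K$. Every optimal projection is a retraction. Such maps act on return functions entry by entry.

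The maps $\Pi^{w^*}_{\mathrm{MW}_2}$ of ADF are optimal projections, with $w^*$ selecting a minimizer (see their Section 2.3 and Appendix D.8). For these maps, their main theorem reads as follows.

> **Claim (ADF, Theorem 1).** If every $\rho(x,a)$ belongs to $\mathcal M$, then $\Pi\mathcal T^\pi$ is a contraction for $\overline{\mathrm{MW}}_2$.

The claim fails even when the inputs are restricted to $\mathcal M_K$.

**Theorem 1.** *Let $K\ge2$ and $\gamma\in(0,1)$. Consider the MDP with two states, one action, all transition probabilities equal to $1/2$, and reward law $\mathcal N(0,1-\gamma^2)$. For every retraction $\Pi$ onto $\mathcal M_K$, the operator $\Pi\mathcal T^\pi$ is not Lipschitz on $(\mathcal M_K^{\mathcal X},\overline{\mathrm{MW}}_2)$.*

An iteration can converge without being contractive, so convergence is a separate question. The answer is again negative.

**Theorem 2.** *Let $K\ge2$ and $\gamma\in(0,1)$. There is an MDP with $K+4$ states, one action and Gaussian rewards such that, for every optimal projection $\Pi$, the operator $\Pi\mathcal T^\pi$ has no fixed point. From every initialization, its iterates fail to converge, even weakly.*

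The proof of Theorem 1 exploits the freedom of the weights, which suggests fixing them. Choose $p_1,\dots,p_K>0$ with sum $1$, and cut $(0,1)$ into consecutive intervals $I_k$ of lengths $p_k$. Set
$$\mathcal G=\Big\{\sum_{k=1}^Kp_k\,\mathcal N(m_k,s^2):\ m_1\le\dots\le m_K,\ s\ge0\Big\}\subset\mathcal M_K.$$
For $\eta\in\mathcal M$ with label $(\mu,\sigma)$, let $h_\eta$ be the quantile function of $\mu$, and define
$$\Lambda\eta=\sum_{k=1}^Kp_k\,\mathcal N\Big(\frac1{p_k}\int_{I_k}h_\eta(u)\,du,\ (\mathbb E\sigma)^2\Big).\tag{2}$$
Computing $\Lambda\eta$ takes only a sort of the component means and some averages.

**Theorem 3.** *For every $K\ge1$, $\Lambda\eta$ is the unique $\mathrm{MW}_2$-nearest point to $\eta$ in $\mathcal G$. If every $\rho(x,a)$ belongs to $\mathcal M$, then $\Lambda\mathcal T^\pi$ is a $\gamma$-contraction on $(\mathcal M^{\mathcal X\times\mathcal A},\overline{\mathrm{MW}}_2)$, and its iterates converge geometrically to a unique fixed point.*

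For $K=1$ we have $\mathcal G=\mathcal M_1$, so $\Lambda$ is the projection of ADF. Hence **the claim holds if and only if $K=1$.**

## 3 Related work

Treating a GM as a discrete measure on its parameters, as in (1), comes from Chen et al. (2019) and Delon & Desolneux (2020). An optimal projection then solves a $k$-means problem. This link is classical (Pollard, 1982; Canas & Rosasco, 2012), as is the centroid condition of Lloyd (1982). Zhang et al. (2020) develop the link for mixture reduction. Lemma 2 records the facts of this kind that we need.

Other negative results are known in DRL. Dabney et al. (2018) show that the quantile-projected Bellman operator can expand Wasserstein distances of finite order. Bellemare et al. (2017) show that a distributional optimality operator can lack a fixed point, whereas Theorem 2 concerns a fixed policy. Wiltzer et al. (2024) point out that the existence of a fixed point is unclear for maximum mean discrepancy projections onto equally weighted particles.

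The mechanism behind Theorem 1 is also known. Moving mass $\delta$ between separated sets costs order $\sqrt\delta$ in the 2-Wasserstein distance (see Wolansky, 2017). The preprint arXiv:2612.25660 shows that weights are locally constant along rectifiable paths of two-point measures. We apply this mechanism to retractions and to the Bellman operator.

The closest work to Theorem 3 is that of Achab & Neu (2021). They project onto Dirac mixtures with fixed weights by averaging the quantile function, and observe that this is an orthogonal projection in $L^2$. Formula (2) applies their idea to the component means and adds a shared standard deviation. Lemma 1 is the usual coupling argument for Bellman contraction (Bellemare et al., 2017), applied to labels. Theorem 4 uses standard error propagation, as in Wiltzer et al. (2024).

## 4 Mixture-Wasserstein distance

The Bellman update itself is contractive.

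**Lemma 1.** *If every $\rho(x,a)$ belongs to $\mathcal M$, then $\mathcal T^\pi$ is a $\gamma$-contraction on $(\mathcal M^{\mathcal X\times\mathcal A},\overline{\mathrm{MW}}_2)$.*

The difficulty lies in the projection. For a finite nonempty set $C\subset\mathbb R\times[0,\infty)$ and a mixture $\eta$ with label $\theta$, put
$$J(\eta,C)=\mathbb E\,\mathrm{dist}(\theta,C)^2.$$

**Lemma 2.** *Every $\eta\in\mathcal M$ has a nearest point in $\mathcal M_K$. Let $\xi$ be one, with set of sites $C$, and let $(\theta,\theta')$ be an optimal coupling of the labels of $\eta$ and $\xi$.*

*(a) The set $C$ minimizes $J(\eta,\cdot)$ among sets of at most $K$ points, and $\theta'$ is almost surely a closest point of $C$ to $\theta$.*

*(b) We have $\theta'=\mathbb E[\theta\mid\theta']$. In particular, $\xi$ has the same mean as $\eta$, and its sites are convex combinations of those of $\eta$.*

*(c) If $\eta$ has $K+1$ distinct sites of equal weight, its nearest points are exactly the mixtures obtained by merging a closest pair of sites at their midpoint.*

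**Example.** The failure can be checked by hand for $K=2$. Let $\eta_u=\frac13(g_{-2}+g_0+g_u)$ and $0<\varepsilon\le1$. By Lemma 2(c), the following nearest points are unique:
$$\Pi\eta_{2-\varepsilon}=\tfrac13g_{-2}+\tfrac23g_{1-\varepsilon/2},\qquad \Pi\eta_{2+\varepsilon}=\tfrac23g_{-1}+\tfrac13g_{2+\varepsilon}.$$
Matching the means in increasing order gives
$$\mathrm{MW}_2^2(\eta_{2-\varepsilon},\eta_{2+\varepsilon})=\tfrac43\varepsilon^2,\qquad \mathrm{MW}_2^2(\Pi\eta_{2-\varepsilon},\Pi\eta_{2+\varepsilon})=2+\tfrac13\varepsilon+\tfrac56\varepsilon^2.$$
So every optimal projection is discontinuous, contrary to the non-expansion in Theorem 6 of ADF. In the MDP of Theorem 1, $\eta_u$ is the Bellman image at both states of the return function
$$\big(\tfrac23g_{-2/\gamma}+\tfrac13g_{u/\gamma},\ \ \tfrac23g_0+\tfrac13g_{u/\gamma}\big),$$
which depends continuously on $u$. Thus $\Pi\mathcal T^\pi$ is discontinuous too.

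**The gap in the published argument.** Appendix D.8 of ADF introduces variables $X_0,Y_0$ for two mixtures and $X_1,Y_1$ for their projections. It prescribes the laws of $(X_0,X_1)$, $(Y_0,Y_1)$ and $(X_0,Y_0)$, and also requires $X_0$ to be independent of $Y_1$. Such variables need not exist. Take $K=2$, both mixtures equal to $\frac12(g_0+g_1)$, and optimal couplings. Then $X_0=Y_0=Y_1$, and this variable is not constant.

The map $\Lambda$ does have the required property.

**Lemma 3.** *The mixture $\Lambda\eta$ is the unique nearest point to $\eta$ in $\mathcal G$, and $\Lambda$ is non-expansive on $(\mathcal M,\mathrm{MW}_2)$.*

For optimal projections onto all of $\mathcal M_K$, an approximate form of the claim remains true.

**Theorem 4.** *Let $\Pi$ be an optimal projection onto $\mathcal M_K$. Suppose that the rewards are GM with sites in $[-M,M]\times[0,M]$, and that $\bar\eta,\bar\eta'\in\mathcal M^{\mathcal X\times\mathcal A}$ have their sites in $[-V,V]\times[0,V]$, where $V=M/(1-\gamma)$. Put $e_K=\sqrt5\,V/(2\lfloor\sqrt K\rfloor)$. Then*
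$$\overline{\mathrm{MW}}_2(\Pi\mathcal T^\pi\bar\eta,\Pi\mathcal T^\pi\bar\eta')\le\gamma\,\overline{\mathrm{MW}}_2(\bar\eta,\bar\eta')+2e_K,$$
$$\overline{\mathrm{MW}}_2\big((\Pi\mathcal T^\pi)^n\bar\eta,(\mathcal T^\pi)^n\bar\eta\big)\le\frac{e_K}{1-\gamma}\qquad\text{for all }n\ge0.$$
*Moreover, the means of $(\Pi\mathcal T^\pi)^n\bar\eta$ converge to the expected returns $Q^\pi$ with error $O(\gamma^n)$.*

For given GM rewards and initial return functions, the assumptions on sites hold once $M$ is large enough.

## 5 Generalization to multidimensional rewards

Theorem 7 of ADF extends their claim to GM on $\mathbb R^d$. Its metric is (1) with labels $(\mu,\Sigma^{1/2})$, using the Frobenius norm on the matrix coordinate. These labels again lie in a Euclidean space.

The proof of Theorem 1 applies with $g_m=\mathcal N_d((m,0,\dots,0),I)$, reward law $\mathcal N_d(0,(1-\gamma^2)I)$, and balls in place of discs. The multidimensional claim is therefore false for all $d\ge1$, $K\ge2$ and $\gamma\in(0,1)$.

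## 6 Conclusion

The contraction theorem of ADF holds for one component. For any larger number, both contraction and convergence can fail. Fixing the weights and sharing the variance restores both, by one coupling and one orthogonal projection. The price is a smaller family, which cannot give different widths to the components of one mixture. With the full family, the approximate guarantees of Theorem 4 remain. These findings do not concern the experiments of ADF or their results on other metrics.

## A Proofs of main results

### A.1 Proof of Theorem 1

Suppose that $\Pi\mathcal T^\pi$ is $\kappa$-Lipschitz. Choose $\delta\in(0,1)$ so small that $c:=\kappa^2\delta/\gamma^2<1/(32K)$. Call the states $x$ and $y$, and for $t\in[1,2]$ set
$$\bar\eta_t(x)=\frac1K\sum_{j=1}^Kg_{j/\gamma},\qquad\bar\eta_t(y)=(1-\delta)g_{1/\gamma}+\delta g_{t/\gamma}.$$
Both mixtures lie in $\mathcal M_K$, and $\overline{\mathrm{MW}}_2^2(\bar\eta_t,\bar\eta_{t'})\le\delta(t-t')^2/\gamma^2$.

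Discounting and adding the reward turns $g_{m/\gamma}$ into $g_m$. So at both states, $\mathcal T^\pi\bar\eta_t$ equals
$$\omega_t=\frac1{2K}\sum_{j=1}^Kg_j+\frac{1-\delta}2\,g_1+\frac\delta2\,g_t.$$
The Lipschitz assumption gives
$$\mathrm{MW}_2^2(\Pi\omega_t,\Pi\omega_{t'})\le c\,(t-t')^2.\tag{3}$$
Since $\omega_1,\omega_2\in\mathcal M_K$, we also have $\Pi\omega_1=\omega_1$ and $\Pi\omega_2=\omega_2$.

For $j=1,\dots,K$, let $D_j$ be the open disc of radius $1/4$ centred at $(j,1)$. The mixture $\omega_1$ has weight at least $1/(2K)$ at each centre. If $\Pi\omega_t$ had no site in some $D_j$, then $\mathrm{MW}_2^2(\omega_1,\Pi\omega_t)\ge\frac1{2K}\cdot\frac1{16}>c$, contradicting (3). As $\Pi\omega_t$ has at most $K$ sites, it has one in each disc and none elsewhere.

Let $w(t)$ be the weight of its site in $D_1$. Distinct discs are at distance at least $1/2$, so any coupling of $\Pi\omega_t$ and $\Pi\omega_{t'}$ moves mass at least $|w(t)-w(t')|$ over at least that distance. By (3),
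$$|w(t)-w(t')|\le4c\,(t-t')^2.$$
Thus $w$ has derivative zero on $[1,2]$ and is constant. But the formulas for $\omega_1$ and $\omega_2$ give $w(1)-w(2)=\delta/2$, a contradiction. ∎

### A.2 Proof of Lemma 1

Fix $(x,a)$ and two return functions $\bar\eta_1,\bar\eta_2$. Draw $(X',A')$, and then optimally coupled labels $(\mu_i,\sigma_i)$ of $\bar\eta_i(X',A')$ for $i=1,2$. Independently, draw one label $(m,\tau)$ of $\rho(x,a)$. Then
$$\Big(m+\gamma\mu_i,\ \sqrt{\tau^2+\gamma^2\sigma_i^2}\Big)\tag{4}$$
is a label of $\mathcal T^\pi\bar\eta_i(x,a)$. For fixed $(m,\tau)$, expression (4) is $\gamma$-Lipschitz in $(\mu_i,\sigma_i)$. This coupling therefore has cost at most $\gamma^2\,\overline{\mathrm{MW}}_2^2(\bar\eta_1,\bar\eta_2)$. ∎

### A.3 Proof of Lemma 3 and Theorem 3

For $\eta$ with label $(\mu,\sigma)$, put $\Phi\eta=(h_\eta,\mathbb E\sigma)$, an element of the Hilbert space $L^2(0,1)\times\mathbb R$. The quantile formula of Section 2.2 and Jensen's inequality give
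$$\|\Phi\eta-\Phi\eta'\|\le\mathrm{MW}_2(\eta,\eta').\tag{5}$$
If $\xi\in\mathcal G$ has common standard deviation $s$, the cost $\mathbb E(\sigma-s)^2$ does not depend on the coupling. Coupling the means optimally therefore gives
$$\mathrm{MW}_2^2(\eta,\xi)=\|\Phi\eta-\Phi\xi\|^2+\operatorname{Var}\sigma.\tag{6}$$
In particular, $\Phi$ is an isometry on $\mathcal G$.

Let $B$ be the orthogonal projection that averages the first coordinate over each $I_k$ and keeps the second. Its range contains $\Phi(\mathcal G)$. The successive averages of the nondecreasing function $h_\eta$ are nondecreasing, so $\Lambda\eta\in\mathcal G$ and $\Phi\Lambda\eta=B\Phi\eta$. By (6), $\Lambda\eta$ is the unique nearest point to $\eta$ in $\mathcal G$. By (5),
$$\mathrm{MW}_2(\Lambda\eta,\Lambda\eta')=\|B(\Phi\eta-\Phi\eta')\|\le\mathrm{MW}_2(\eta,\eta').$$
This proves Lemma 3.

Together with Lemma 1, it shows that $\Lambda\mathcal T^\pi$ is a $\gamma$-contraction. This operator takes values in $\mathcal G^{\mathcal X\times\mathcal A}$, which is complete because $\Phi(\mathcal G)$ is a closed cone in a finite-dimensional space. Banach's fixed point theorem completes the proof of Theorem 3. ∎

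### A.4 Proof of Lemma 2

Any coupling of $\eta$ with a mixture whose sites lie in a set $C'$ costs at least $J(\eta,C')$. Equality holds exactly when $\theta$ is sent to a closest point of $C'$, and such an assignment defines a mixture with sites in $C'$. So minimizing $\mathrm{MW}_2^2(\eta,\cdot)$ over $\mathcal M_K$ amounts to minimizing $J(\eta,\cdot)$ over sets of at most $K$ points. This gives (a). A minimizer exists because $J$ is continuous in the $K$ points, and projecting them onto the compact convex hull of the sites of $\eta$ does not increase it.

For (b), the variable $\theta''=\mathbb E[\theta\mid\theta']$ takes at most $K$ values, so it is a label of a mixture in $\mathcal M_K$. Since
$$\mathbb E|\theta-\theta'|^2=\mathbb E|\theta-\theta''|^2+\mathbb E|\theta''-\theta'|^2,$$
optimality forces $\theta''=\theta'$.

For (c), let $\Delta$ be the least distance between two sites of $\eta$. Given a set $C'$ of at most $K$ points, two sites $u,v$ share a closest point $z\in C'$. Hence
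$$(K+1)J(\eta,C')\ge|u-z|^2+|v-z|^2=\tfrac12|u-v|^2+2\big|z-\tfrac{u+v}2\big|^2\ge\tfrac12\Delta^2.$$
Merging a closest pair attains this bound. Conversely, equality forces $|u-v|=\Delta$ and $z=(u+v)/2$, and it forces the other $K-1$ sites to lie in $C'$. These $K$ distinct points make up $C'$. Each site of $\eta$ then has a unique closest point in $C'$, so (a) determines the weights. ∎

### A.5 Proof of Theorem 4

The box $[-V,V]\times[0,V]$ is preserved by (4), because $M+\gamma V=V$. It is preserved by $\Pi$ by Lemma 2(b).

Cut each side of the box into $\lfloor\sqrt K\rfloor$ equal parts. Every point of the box is within $e_K$ of the centre of one of the resulting cells, and there are at most $K$ cells. So $\mathrm{MW}_2(\eta,\Pi\eta)\le e_K$ whenever the sites of $\eta$ lie in the box.

Lemma 1 and the triangle inequality now give the first bound. They also show that the distance $d_n$ in the second bound satisfies $d_0=0$ and $d_{n+1}\le\gamma d_n+e_K$, which proves that bound.

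Finally, $\Pi$ preserves means by Lemma 2(b). The means of the iterates therefore follow the ordinary Bellman recursion, a $\gamma$-contraction in the supremum norm with fixed point $Q^\pi$. ∎

### A.6 Proof of Theorem 2

We start from a mixture with exactly two nearest points. We then add a weak feedback under which choosing either one makes the other strictly better.

**Step 1: a mixture with two nearest points.** We identify a mixture of unit-variance Gaussians with the law of its component mean, and a site $(m,1)$ with the number $m$. Let $L=2K-4$ and
$$S=\{-L-2\}\cup\{-L,-L+4,\dots,L\}\cup\{L+2\}.$$
This set has $K+1$ points. For $K=2$ it is $\{-2,0,2\}$.

Let $\nu$ be uniform on $S$. By Lemma 2(c), $\nu$ has exactly two nearest points in $\mathcal M_K$. One is the law $\alpha$ obtained by merging $L$ and $L+2$ at $L+1$, and the other is its mirror image. Let $C$ be the set of the $K$ sites of $\alpha$. Both $C$ and $-C$ minimize $J(\nu,\cdot)$.

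**Step 2: the feedback.** Let $c'<c$ be the two largest points of $-C$, and let $b=(c+c')/2$. Thus $(c',c)=(-1,2)$ if $K=2$, and $(c',c)=(L,L+2)$ otherwise. Put
$$r=b+\gamma^2(L+1).$$
For a finitely supported law $\xi$, let $\zeta(\xi)$ be the law of $Ur+\gamma^2Z$, where $Z\sim\xi$ and $U$ is an independent uniform sign. We claim that
$$J(\zeta(\alpha),C)>J(\zeta(\alpha),-C).\tag{7}$$

The function $f(z)=\mathrm{dist}(z,C)^2-\mathrm{dist}(z,-C)^2$ is odd. For $z\ge b-1$, the point $L+1$ is a closest point of $C$, and one of $c,c'$ is a closest point of $-C$. Therefore
$$f(z)=\big[(z-L-1)^2-(z-c)^2\big]+2(c-c')(b-z)_+\qquad(z\ge b-1),$$
and the bracket is affine in $z$.

Let $Z\sim\alpha$. Then $\mathbb EZ=0$ and $Z\le L+1$, so $r-\gamma^2Z\ge b$. Also $r+\gamma^2Z\ge b$, except when $Z=-L-2$. That event has probability $1/(K+1)$, and on it $r+\gamma^2Z=b-\gamma^2\ge b-1$. The affine terms cancel in expectation, which leaves
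$$\mathbb Ef(Ur+\gamma^2Z)=\tfrac12\,\mathbb E\big[f(r+\gamma^2Z)-f(r-\gamma^2Z)\big]=\frac{(c-c')\gamma^2}{K+1}>0.$$
This is (7).

**Step 3: the MDP.** The states are $x$, $y_+$, $y_-$ and $z_s$ for $s\in S$. Every reward is Gaussian with variance $1-\gamma^2$. The reward means and the transitions are as follows, with a parameter $q\in(0,1)$.

| State | Reward mean | Next state |
|---|---|---|
| $x$ | $0$ | each $y_\pm$ with probability $q/2$; each $z_s$ with probability $(1-q)/(K+1)$ |
| $y_\pm$ | $\pm r/\gamma$ | $x$ |
| $z_s$ | $(1-\gamma)s/\gamma$ | $z_s$ |

Call $\bar\eta$ *stationary* if, at every state $v$, $\bar\eta(v)$ is a nearest point in $\mathcal M_K$ to $\mathcal T^\pi\bar\eta(v)$. Any fixed point of $\Pi\mathcal T^\pi$ is stationary.

Suppose that $\bar\eta$ is stationary. Let $\sigma_{\min}$ and $\sigma_{\max}$ be its extreme component standard deviations over all states. Lemma 2(b) and (4) give
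$$\sigma_{\max}^2\le1-\gamma^2+\gamma^2\sigma_{\max}^2,\qquad\sigma_{\min}^2\ge1-\gamma^2+\gamma^2\sigma_{\min}^2.$$
So all component variances equal $1$, and the identification of Step 1 applies. In the same way, all component means are bounded in absolute value by the largest absolute reward mean divided by $1-\gamma$. This bound does not depend on $q$.

At $z_s$ and $y_\pm$, the Bellman image has at most $K$ components, so it is its own unique nearest point. Hence $\bar\eta(z_s)$ is a finitely supported law invariant under $m\mapsto(1-\gamma)s/\gamma+\gamma m$, and must be the point mass at $s/\gamma$. Similarly, $\bar\eta(y_\pm)$ is the law of $\pm r/\gamma+\gamma Z$, where $Z\sim\xi:=\bar\eta(x)$. Stationarity at $x$ now says that
$$\xi\ \text{ is a nearest point in }\mathcal M_K\text{ to }\ (1-q)\nu+q\,\zeta(\xi).\tag{8}$$

**Step 4: nothing is stationary when $q$ is small.** Otherwise, there are $q_n\to0$ and laws $\xi_n$ with uniformly bounded sites that satisfy (8). Write each $\xi_n$ with $K$ weights and $K$ sites, repeating sites if necessary. Pass to a subsequence along which all of these converge, and let $\xi$ be the limit law.

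The targets in (8) converge to $\nu$, so $\xi$ is a nearest point to $\nu$. Condition (8) is invariant under reflection, so we may assume that $\xi=\alpha$. Since $\alpha$ has $K$ distinct sites, the sets $C_n$ of sites of $\xi_n$ converge to $C$.

By Lemma 2(a), and because $J$ is linear in its first argument,
$$(1-q_n)J(\nu,C_n)+q_nJ(\zeta(\xi_n),C_n)\le(1-q_n)J(\nu,-C)+q_nJ(\zeta(\xi_n),-C).$$
As $J(\nu,C_n)\ge J(\nu,-C)$, it follows that $J(\zeta(\xi_n),C_n)\le J(\zeta(\xi_n),-C)$. Letting $n\to\infty$ contradicts (7).

Fix $q$ so small that no stationary return function exists. Then $\Pi\mathcal T^\pi$ has no fixed point, whichever optimal projection is used.

**Step 5: no sequence of iterates converges.** Let $\bar\eta_{n+1}=\Pi\mathcal T^\pi\bar\eta_n$. As shown in A.5, all sites remain in a compact box. The mixtures in $\mathcal M_K$ with sites in that box form an $\mathrm{MW}_2$-compact set, being a continuous image of a compact set of weights and sites.

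Suppose that $\bar\eta_n$ converges weakly at every state. Then it has only one $\overline{\mathrm{MW}}_2$ limit point, so by compactness it converges in $\overline{\mathrm{MW}}_2$ to some $\bar\eta\in\mathcal M_K^{\mathcal X}$. For every state $v$ and every $\xi\in\mathcal M_K$,
$$\mathrm{MW}_2\big(\mathcal T^\pi\bar\eta_n(v),\bar\eta_{n+1}(v)\big)\le\mathrm{MW}_2\big(\mathcal T^\pi\bar\eta_n(v),\xi\big).$$
By Lemma 1 we may pass to the limit, which shows that $\bar\eta$ is stationary. This contradicts the choice of $q$. ∎
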